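\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}} \def\Z{\mathbb{Z}} \def\T{\mathbb{T}}
\def\F{\mathcal{F}} \def\E{\overline{\mathcal{E}}} \def\eps{\varepsilon}
\def\tr{\mathop{\mathrm{tr}}}

\begin{document}
\title{Minimax Size of Fault Tolerant Networks on Sobolev Classes: A Zero-Redundancy Threshold and the Cost of Gaussian RBF Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many nodes a network needs to approximate every function of a smoothness class when its output weights suffer open faults of rate $P$ and multiplicative noise of variance $\sigma^2$. The mean square error, averaged over the faults and without retraining, must be at most $\eps$. For one hidden layer of arbitrary nodes fixed before the target, we find the exact minimum for every compact ellipsoid of targets. For a Sobolev ball of order $r$ in $d$ variables, the formula has a threshold at $\theta=2r/d$. If $(1-P)/(1+\sigma^2)>\theta$, then for all small $\eps$ the faults cost no additional node. If the inequality is reversed, they do. On the torus, one suitable radial function with fixed centers comes within a factor of four of the minimum, in every dimension and at every fault level. Gaussian radial basis function (RBF) networks are polynomially worse. At a fixed positive fault level and with a fixed number $q$ of widths, their optimal size has order $\eps^{-1-1/(\theta+\cdots+\theta^q)}(\ln\frac1\eps)^{-d/2}$, on the torus and on the cube, even with freely selected centers. For $\theta\ne1$, a suitable inverse multiquadric with one width and selected centers needs only $O(\eps^{-\max\{1,1/\theta\}})$ nodes on the cube.
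\end{abstract}

\section{Introduction}\label{s1}
A radial basis function (RBF) network is a weighted sum of translates of one radial function, usually a Gaussian. In hardware its weights are unreliable. A connection may be open, and a stored weight may carry a relative error. The usual remedy is to spend more nodes, so a designer needs to know how many nodes a given accuracy requires.

The question of redundancy goes back to von Neumann \cite{vN}. For Boolean circuits, Pippenger showed that a constant factor suffices for almost all functions \cite{Pip}. For neural networks, Phatak and Koren studied the replication needed to tolerate faults \cite{PK}. For RBF networks with concurrent open faults and multiplicative noise, the average error is given in \cite{LWF}. It was combined with $l_1$ center selection in \cite{WFHL}. Wang, Leung, So, Feng and Han \cite{src} then used $l_0$ center selection, proved convergence to a stationary point, and measured the error against the number of Gaussian nodes of a common width. These works do not say how good this trade-off can be, or whether the Gaussian is a good node under faults.

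Without faults, much more is known. Kolmogorov widths give the optimal number of fixed nodes \cite{Pinkus}. Rates with selected centers are known for translates of one function \cite{DR} and for Gaussians of many widths \cite{HR}. Such results cannot simply be reused, because they may rely on cancellation between large weights, and faults destroy cancellation.

In this paper we determine the trade-off under faults for Sobolev classes. Let $r$ be the smoothness, $d$ the dimension, $\theta=2r/d$, and $\eps$ the permitted average error for the worst target. The fault level is fixed and positive. Our contributions are the following.

(i) For arbitrary nodes fixed before the target, we give the exact minimum number of nodes. For small $\eps$ it equals the fault-free minimum if $(1-P)/(1+\sigma^2)>\theta$, and this threshold is sharp. With open faults alone, any failure rate below $1-2r/d$ is therefore free.

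(ii) On the torus, one explicit radial function with fixed centers needs at most four times this minimum.

(iii) For Gaussian networks with $q$ widths and selected centers, we give the exact order of the size on the torus and on the cube. With a common width, the order is $\eps^{-1-1/\theta}$ up to a logarithmic factor, against $\eps^{-1/\theta}$ without faults. Hence no center selection algorithm can remove the loss. For $\theta\neq1$ it is removed on the cube by a suitable inverse multiquadric, and on the torus by about $\ln\ln(1/\eps)/|\ln\theta|$ Gaussian widths.

We also show that the exponent in (i) cannot be improved by selection from polynomially many arbitrary nodes. Under Gaussian weight noise and a polynomial range of weights, it cannot be improved by a fixed deep architecture with a linear output layer either. All results concern approximation of a known target. Estimation from a finite sample is not treated.

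Several tools are borrowed. Distributing energy by water-filling and then equalizing it by a rotation is familiar from linear coding \cite{LP} and noisy information \cite{Plaskota}. Equal norms also arise for frames with erasures \cite{GKK} and for dropout in linear networks \cite{MAV}. We place centers with the lower barrier of Batson, Spielman and Srivastava \cite{BSS} and with Maurey's sampling argument \cite{Pisier,Barron}. The spacing of our widths resembles the grids used for batched bandits \cite{PRCS}. To our knowledge, the threshold and the rates under faults are new.

Section~\ref{s2} gives the model and two basic estimates. Section~\ref{s3} constructs the optimal networks, and Section~\ref{s4} analyzes Gaussians and inverse multiquadrics. Section~\ref{s5} compares other architectures, and Section~\ref{s6} concludes.

\section{Background}\label{s2}
\subsection{Notation}
Targets and nodes are real functions in $L^2$ of the input distribution, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The Euclidean norm is $|\cdot|$, and $z_+=\max\{z,0\}$. The operator $u\mapsto\langle a,u\rangle a$ is written $a\otimes a$. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on fixed parameters such as $d$, $r$ and the fault level. They never depend on $\eps$, the widths or the target. Limits are taken as $\eps\to0$, and $L=\ln(1/\eps)$.

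\subsection{Networks under concurrent faults}
A network with $K$ nonzero nodes $\phi_1,\dots,\phi_K$ computes $\sum_jw_j\phi_j$. Nodes may be repeated. Following \cite{LWF,src}, the implemented weights are
\begin{equation}\label{fault}
\tilde w_j=\beta_j(1+b_j)w_j .
\end{equation}
Here $\beta_j$ equals $0$ with probability $P<1$ and $1$ otherwise, $b_j$ has mean $0$ and variance $\sigma^2$, and all these variables are independent. The weights are chosen before the faults occur.

The factor $\beta_j(1+b_j)$ has mean $1-P$ and variance $(1-P)(P+\sigma^2)$. Put $a_j=\phi_j/\|\phi_j\|$ and $v_j=(1-P)\|\phi_j\|w_j$. The average error for a target $f$ is then
\begin{equation}\label{err}
\E=\mathbb{E}\Big\|f-\sum_j\tilde w_j\phi_j\Big\|^2=\Big\|f-\sum_jv_ja_j\Big\|^2+\lambda|v|^2,
\qquad \lambda=\frac{P+\sigma^2}{1-P}.
\end{equation}
This is the average error of \cite{src}, with the sample mean replaced by an integral. We assume $\lambda>0$ unless we say otherwise.

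\subsection{Target classes}
A target class is an ellipsoid
\[
\F=\Big\{\sum_kf_ke_k:\ \sum_k f_k^2/\mu_k^2\le1\Big\},
\]
where $(e_k)$ is an orthonormal basis and $\mu_1\ge\mu_2\ge\dots>0$ tend to zero. For $0<\eps<\mu_1^2$ define
\begin{equation}\label{nS}
n=n(\eps)=\#\{k:\mu_k^2>\eps\},\qquad s_k=\Big(\frac{\mu_k^2}{\eps}-1\Big)_+,\qquad S=\sum_ks_k .
\end{equation}
A family of networks \emph{reaches level $\eps$} if, for every $f\in\F$, it contains a network with $\E\le\eps$. Nodes or centers are \emph{fixed} if they do not depend on $f$, and \emph{selected} if they may. In both cases they may depend on $\F$, $\eps$ and $\lambda$. Without faults, the least number of fixed nodes that reaches level $\eps$ is $n(\eps)$, by Kolmogorov's theorem on the widths of ellipsoids \cite{Pinkus}.

We use two Sobolev classes, both with uniform inputs, $r>0$ and $\theta=2r/d$. On the torus $\T^d=\R^d/\Z^d$ we index by frequencies $k\in\Z^d$, write $[k]=(1+|k|^2)^{1/2}$, and take
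\[
\F=\Big\{f:\sum_k[k]^{2r}|\hat f(k)|^2\le1\Big\},\qquad \mu_k=[k]^{-r}.
\]
Counting lattice points shows that the $j$th largest $\mu_k^2$ is asymptotic to $cj^{-\theta}$. On the cube $Q=[0,1]^d$ we take the restrictions of the unit ball of $H^r(\R^d)$. This is an ellipsoid with $\mu_j^2\asymp j^{-\theta}$ \cite{ET}.

\subsection{Two basic estimates}
\begin{lemma}\label{test}
For every network, every target $f$ and every $u$ with $\|u\|=1$,
\[
\langle f,u\rangle^2\le\E\Big(1+\frac1\lambda\sum_j\langle a_j,u\rangle^2\Big).
\]
In particular, $\E\ge\lambda\|f\|^2/(\lambda+K)$.
\end{lemma}

\textbf{Proof:} Write $\langle f,u\rangle=\langle f-\sum_jv_ja_j,u\rangle+\sum_jv_j\langle a_j,u\rangle$ and apply the Cauchy--Schwarz inequality with \eqref{err}. For the last claim take $u=f/\|f\|$. $\blacksquare$

\begin{lemma}\label{maurey}
Let $g=\int\psi_y\,d\nu(y)$ for a measurable family of nodes $\psi_y$ and a signed measure $\nu$, and let $V=\int\|\psi_y\|\,d|\nu|(y)<\infty$. For every $f$ and $K\ge1$, some network with at most $K$ of these nodes has
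\[
\E\le\|f-g\|^2+(1+\lambda)V^2/K .
\]
\end{lemma}

\textbf{Proof:} We may assume $V>0$. Draw $K$ indices independently from $\|\psi_y\|\,d|\nu|(y)/V$, and put $v_j=\pm V/K$ with the sign of $\nu$. Then $\sum_jv_ja_j$ has mean $g$ and variance at most $V^2/K$, and $|v|^2=V^2/K$. So the bound holds on average over the draw. $\blacksquare$

\section{Development of Optimal Networks}\label{s3}
\subsection{Networks with arbitrary fixed nodes}
Let $K^*(\eps)$ be the least number of fixed nodes, of any shapes, that reaches level $\eps$ under faults.

\begin{theorem}\label{exact}
For every ellipsoid $\F$ as above and every $0<\eps<\mu_1^2$,
\[
K^*(\eps)=\max\{n,\lceil\lambda S\rceil\}.
\]
\end{theorem}

\textbf{Proof:} Let $T=\sum_ja_j\otimes a_j$ and $D=\mathrm{diag}(\mu_k^2)$. The minimum of \eqref{err} over $v$ is $\langle f,(I+T/\lambda)^{-1}f\rangle$. Its supremum over $\F$ is the squared operator norm of $(I+T/\lambda)^{-1/2}D^{1/2}$. Passing to the adjoint, this is at most $\eps$ exactly when $D\preceq\eps(I+T/\lambda)$. Hence the nodes reach level $\eps$ if and only if
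\begin{equation}\label{crit}
T\succeq\Gamma:=\lambda(D/\eps-I).
\end{equation}
On the span of $e_1,\dots,e_n$, the operator $\Gamma$ is positive definite with trace $\lambda S$. So \eqref{crit} gives $K\ge\mathrm{rank}\,T\ge n$ and $K=\tr T\ge\lambda S$.

Conversely, let $K\ge\max\{n,\lambda S\}$. The numbers $Ks_k/S$, $1\le k\le K$, are nonnegative and sum to $K$, so they majorize $(1,\dots,1)$. By Horn's theorem \cite{Horn}, there is an orthogonal $K\times K$ matrix $U$ for which $U\,\mathrm{diag}(Ks_k/S)\,U^{\mathrm T}$ has unit diagonal. The nodes $a_j=\sum_{k\le K}U_{jk}\sqrt{Ks_k/S}\,e_k$ then have norm one, and $T=\mathrm{diag}(Ks_k/S)\succeq\Gamma$. $\blacksquare$

\begin{corollary}\label{thr}
Suppose that $\mu_j^2\sim cj^{-\theta}$, as for the Sobolev class on $\T^d$. If
\begin{equation}\label{threshold}
\frac{1-P}{1+\sigma^2}>\theta,
\end{equation}
then $K^*(\eps)=n(\eps)$ for all sufficiently small $\eps$. If the strict reverse inequality holds, then $K^*(\eps)/n(\eps)$ tends to $\lambda\theta/(1-\theta)>1$ for $\theta<1$, and to infinity for $\theta\ge1$.
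\end{corollary}

\textbf{Proof:} We have $n\sim(c/\eps)^{1/\theta}$ and $S=\eps^{-1}\sum_{j\le n}\mu_j^2-n$. For $\theta<1$ this gives $S/n\to\theta/(1-\theta)$. For $\theta=1$ it gives $S\asymp L/\eps$, and for $\theta>1$ it gives $S\asymp1/\eps$. In these two cases $S/n\to\infty$. Since $1+\lambda=(1+\sigma^2)/(1-P)$, condition \eqref{threshold} says that $\theta<1$ and $\lambda\theta/(1-\theta)<1$. Now apply Theorem~\ref{exact}. $\blacksquare$

The same sums show that, on both the torus and the cube,
\begin{equation}\label{order}
K^*(\eps)\asymp\eps^{-\max\{1,1/\theta\}}\quad(\theta\ne1),\qquad K^*(\eps)\asymp L/\eps\quad(\theta=1).
\end{equation}

The corollary concerns the worst target, and individual targets do get worse. The fault-free optimum has error zero in each of the first $n$ directions, although error $\eps$ is allowed. The nodes above use this slack. They spread each important direction over many weights, and under \eqref{threshold} the slack absorbs all the faults.

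\subsection{Networks with one radial function}
The nodes in Theorem~\ref{exact} need not have a common shape. On $\T^d$, define a single node $\phi^*$ of norm one by
\[
\widehat{\phi^*}(k)=\sqrt{s_k/S}.
\]
Only finitely many coefficients are nonzero, and they depend only on $|k|$. By interpolating them with a smooth radial function of compact support, we see that $\phi^*$ is the periodization of a radial Schwartz function.

\begin{theorem}\label{radial}
Consider the Sobolev class on $\T^d$, with any $d$, $r$, $\lambda$ and $0<\eps<1$.

(a) Level $\eps$ is reached by $\lceil(\sqrt n+\sqrt{\lambda S})^2\rceil\le4K^*(\eps)$ translates of $\phi^*$ with fixed centers.

(b) With selected centers, $\lceil(1+\lambda)S\rceil$ translates of $\phi^*$ suffice. For every single function chosen before the target, radial or not, at least $\lambda S/2$ translates are necessary.

(c) Suppose that $d=1$, or that $\F$ and $\phi^*$ are defined with the equivalent weights $\mu_k=(1+\max_l|k_l|)^{-r}$. If $\lambda S\le n$, then $n$ translates of $\phi^*$ on a uniform grid reach level $\eps$.
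\end{theorem}

Part (c) attains zero redundancy with translates of one function, although for $d\ge2$ that function is not radial. Part (a) follows from the next proposition, which we also use for Gaussians. Its proof adapts the lower barrier of \cite{BSS}.

\begin{proposition}\label{barrier}
Let $\phi_1,\dots,\phi_q$ have norm one on $\T^d$, let $(\pi_i)$ be a probability vector, and put $p_k=\sum_i\pi_i|\hat\phi_i(k)|^2$. Suppose that $\ell p_k\ge\lambda s_k$ for all $k$. Define
\[
n'=\#\{k:p_k>0,\ \mu_k^2>\eps/2\},\qquad p'=\sum_{\mu_k^2\le\eps/2}p_k .
\]
Then, for every $\eta>0$, level $\eps$ is reached by
$\lceil(1+\eta)(\ell+n'/\eta+2\ell p'/\lambda)\rceil$
fixed translates of the $\phi_i$.
\end{proposition}

\textbf{Proof:} Let $a$ be $\phi_i$ with probability $\pi_i$, translated by a uniform random center. Then $\Pi=\mathbb{E}\,a\otimes a$ is the Fourier multiplier $(p_k)$, and $\tr\Pi=1$. If $p_k=0$, then $s_k=0$ and the $k$th entry of $\Gamma$ is not positive. So it suffices to obtain \eqref{crit} on the span of the frequencies with $p_k>0$, and we work there.

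Put $B_0=(1+\eta)\ell\Pi-\Gamma$. Its $k$th entry is at least $\eta\ell p_k$, and it is at least $\lambda/2$ if $\mu_k^2\le\eps/2$. Hence $B_0$ is positive with a bounded inverse, and
\[
\tr(\Pi B_0^{-1})\le\tau:=\frac{n'}{\eta\ell}+\frac{2p'}{\lambda}.
\]
Let $\delta=1/(1+\tau)$. We claim that if $B$ is positive with a bounded inverse and $\tr(\Pi B^{-1})\le\tau$, then the same holds for $B-\delta\Pi+a\otimes a$ for some value of $a$.

Let $y_i\ge0$ be the eigenvalues of $B^{-1/2}\Pi B^{-1/2}$. Since $\delta\sum_i y_i<1$, the operator $B'=B-\delta\Pi$ is positive with a bounded inverse. The corresponding eigenvalues for $B'$ are $z_i=y_i/(1-\delta y_i)$, so $z_i=y_i+\delta y_iz_i$. The trace has increased by $\Delta=\delta\sum_iy_iz_i$. By the Sherman--Morrison formula, adding $a\otimes a$ decreases it by
\begin{equation}\label{drop}
\frac{\langle a,B'^{-1}\Pi B'^{-1}a\rangle}{1+\langle a,B'^{-1}a\rangle}.
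\end{equation}
The numerator has mean $\sum_iz_i^2$ and the denominator has mean $1+\sum_iz_i$. By Cauchy--Schwarz, $\Delta^2\le\delta^2(\sum_iy_i)(\sum_iy_iz_i^2)\le\delta\sum_iy_iz_i^2$. Therefore
\[
\Delta\Big(1+\sum_iz_i\Big)=\Delta\Big(1+\sum_iy_i\Big)+\Delta^2\le\sum_iy_iz_i+\delta\sum_iy_iz_i^2=\sum_iz_i^2 .
\]
So \eqref{drop} is at least $\Delta$ for some $a$, which proves the claim.

After $K$ steps, $T+((1+\eta)\ell-K\delta)\Pi-\Gamma\succeq0$. This implies \eqref{crit} as soon as $K\ge(1+\eta)\ell(1+\tau)$. $\blacksquare$

For the lower bounds we use the unit functions $u_0=1$ and $u_k(x)=\sqrt2\cos(2\pi k\cdot x)$, $k\ne0$. If $a$ is a translate of a unit function $\phi$, then
\begin{equation}\label{cos}
\langle a,u_0\rangle^2=|\hat\phi(0)|^2,\qquad\langle a,u_k\rangle^2\le2|\hat\phi(k)|^2 .
\end{equation}

\textbf{Proof of Theorem~\ref{radial}:} (a) Apply Proposition~\ref{barrier} to $\phi^*$, with $\ell=\lambda S$, $n'=n$, $p'=0$ and $\eta=\sqrt{n/(\lambda S)}$.

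(b) Given $f\in\F$, put $\hat\nu(k)=\hat f(k)\sqrt{Ss_k}/(1+s_k)$ and $g=\phi^**\nu$. Then $V=\|\nu\|_{L^1}\le\|\nu\|$. For $K\ge(1+\lambda)S$, Lemma~\ref{maurey} gives
\[
\E\le\sum_k|\hat f(k)|^2\Big(\frac1{(1+s_k)^2}+\frac{s_k}{(1+s_k)^2}\Big)\le\eps,
\]
because $1+s_k\ge\mu_k^2/\eps$. Conversely, suppose that $K$ selected translates of a unit function $\phi$ reach level $\eps$. Lemma~\ref{test} and \eqref{cos}, for the target $\mu_ku_k\in\F$, give $2K|\hat\phi(k)|^2\ge\lambda s_k$. Summing over $k$ gives $2K\ge\lambda S$.

(c) The frequencies with $s_k>0$ form a cube of $n=m^d$ points. Their characters are orthogonal on the grid $m^{-1}\Z^d/\Z^d$. With these centers, $T=\mathrm{diag}(ns_k/S)\succeq\Gamma$. $\blacksquare$

\section{Analysis of Gaussian and Inverse Multiquadric Networks}\label{s4}
\subsection{Gaussian networks on the torus}
A Gaussian node of width $h$ on $\T^d$ is a translate of the periodization of $\exp(-|x|^2/h^2)$. Put $\omega=1/(\sqrt2\pi h)$. The squared moduli of the Fourier coefficients of the normalized node are
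\begin{equation}\label{gauss}
p_k(\omega)=\frac{e^{-|k|^2/\omega^2}}{N(\omega)},\qquad
\max\{1,\pi^{d/2}\omega^d\}\le N(\omega):=\sum_ke^{-|k|^2/\omega^2}\le(1+\sqrt\pi\,\omega)^d .
\end{equation}
The bounds follow from Poisson summation and from comparison with an integral.

Without faults, one width is enough. For odd $m$, the span of the $m^d$ grid translates tends, as $h\to\infty$, to the trigonometric polynomials with $\max_l|k_l|<m/2$. So $O(\eps^{-1/\theta})$ nodes reach level $\eps$.

Under faults, let $K_q(\eps)$ be the least number of Gaussian nodes that reaches level $\eps$ when each network has at most $q$ distinct widths. Both the centers and the widths may depend on the target.

\begin{theorem}\label{gaussian}
Consider the Sobolev class on $\T^d$.

(a) For every fixed $q\ge1$,
\begin{equation}\label{rate}
K_q(\eps)\asymp\eps^{-1-1/(\theta+\theta^2+\cdots+\theta^q)}\,L^{-d/2}.
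\end{equation}

(b) Let $\theta\ne1$ and $0<\eta<1$. If $q\ge(1+\eta)\ln L/|\ln\theta|$, then $K_q(\eps)=O(K^*(\eps))$. If $q\le(1-\eta)\ln L/|\ln\theta|$, then $K_q(\eps)/K^*(\eps)\to\infty$.

(c) If one common width is chosen optimally before the target, then the least number of nodes is
\[
(1+o(1))\,\lambda\,\pi^{d/2}\,\eps^{-1-1/\theta}L^{-d/2},
\]
both for fixed and for selected centers.
\end{theorem}

We first prove an upper and a lower estimate whose constants do not depend on $q$. Put $\Omega=\eps^{-1/(2r)}$, so that $s_k>0$ exactly when $[k]<\Omega$, and $\Omega^d=\eps^{-1/\theta}$. Put also $t_0=0$ and $t_{i+1}=1+\theta t_i$, so that $\theta t_q=\theta+\cdots+\theta^q$.

\begin{proposition}\label{up}
Let $1=\Omega_0\le\Omega_1\le\dots\le\Omega_q=\Omega$, and put $\omega_i^2=\Omega_i^2/(1+2r\ln(\Omega_i/\Omega_{i-1}))$. Then level $\eps$ is reached by at most
\[
C\Omega^d+\frac C\eps\sum_{i=1}^q(1+\omega_i)^d\,\Omega_{i-1}^{-2r}
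\]
fixed Gaussian nodes with parameters $\omega_1,\dots,\omega_q$.
\end{proposition}

\textbf{Proof:} The function $z\mapsto z/\omega_i^2-r\ln(z/\Omega_{i-1}^2)$ is convex. It equals $1$ at $\Omega_i^2$ and is at most $1+r$ at $\Omega_{i-1}^2$. Hence
\[
e^{-|k|^2/\omega_i^2}\ge e^{-1-r}\,\Omega_{i-1}^{2r}\,\mu_k^2\qquad\text{if }\Omega_{i-1}\le[k]\le\Omega_i .
\]
With $\ell_i=e^{1+r}\lambda N(\omega_i)\Omega_{i-1}^{-2r}/\eps$, we get $\ell_ip_k(\omega_i)\ge\lambda s_k$ on this band. Apply Proposition~\ref{barrier} with $\ell=\sum_i\ell_i$, $\pi_i=\ell_i/\ell$ and $\eta=1$, using $n'\le C\Omega^d$ and $p'\le1$. $\blacksquare$

\begin{proposition}\label{low}
Let $Z=(2\cdot5^r(q+1)\eps)^{-1/(\theta t_q)}$, and suppose that $Z^{\theta^i/d}\ge2$ for $0\le i<q$. Then
\[
K_q(\eps)\ge\frac{cZ}{(q+1)\,\eps\,L^{d/2}} .
\]
\end{proposition}

\textbf{Proof:} For $0\le i\le q$ let $m_i=\lceil Z^{t_i/d}\rceil$ and $k_i=(m_i,0,\dots,0)$. Since $t_{i+1}-t_i=\theta^i$, the $m_i$ increase strictly. Moreover,
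\[
\mu_{k_i}^2\ge5^{-r}Z^{-\theta t_i}\ge2(q+1)\eps .
\]
The target $f=(q+1)^{-1/2}\sum_{i=0}^q\mu_{k_i}u_{k_i}$ lies in $\F$. Take a network with $K$ nodes, at most $q$ widths, and $\E\le\eps$. By Lemma~\ref{test} and \eqref{cos}, for each $i$ it uses some $\omega$ with
\begin{equation}\label{need}
2Kp_{k_i}(\omega)\ge\frac{\lambda\mu_{k_i}^2}{2(q+1)\eps}\ge\lambda .
\end{equation}
There are $q+1$ indices, so two of them, $i<i'$, share one $\omega$. Inequality \eqref{need} for $i'$, with $N(\omega)\ge1$, gives $\omega\ge m_{i+1}/\sqrt{\ln(2K/\lambda)}$. Inequality \eqref{need} for $i$, with $N(\omega)\ge\pi^{d/2}\omega^d$, then gives
\[
K\ge\frac{c\,\mu_{k_i}^2\,\omega^d}{(q+1)\eps}\ge\frac{c\,Z^{t_{i+1}-\theta t_i}}{(q+1)\,\eps\,\ln^{d/2}(2K/\lambda)} .
\]
The exponent of $Z$ is one. If $K\le\eps^{-1-1/\theta}$, the logarithm is at most $CL$ and we are done. Otherwise $K\ge Z/\eps$, because $Z\le\eps^{-1/\theta}$. $\blacksquare$

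\textbf{Proof of Theorem~\ref{gaussian}:} (a) The lower bound is Proposition~\ref{low}. For the upper bound put $Y=\eps^{-1/(\theta t_q)}$ and $\Omega_i=Y^{t_i/d}$. Then $\omega_i\asymp\Omega_i/\sqrt L$, so each term of the sum in Proposition~\ref{up} has order $YL^{-d/2}$. The term $\Omega^d$ is negligible, since $1+1/(\theta t_q)>1/\theta$.

(b) Let $q\le(1-\eta)\ln L/|\ln\theta|$. Summing the geometric series shows that the numbers
\[
\frac{\theta^i}{\theta t_q}\quad(0\le i<q)\qquad\text{and}\qquad1+\frac1{\theta t_q}-\max\Big\{1,\frac1\theta\Big\}
\]
are all at least $ce^{-q|\ln\theta|}\ge cL^{\eta-1}$. So Proposition~\ref{low} applies for small $\eps$. With \eqref{order}, it gives $K_q/K^*\ge L^{-C}\exp(cL^\eta)\to\infty$.

For the other direction, fix $1<\rho<\max\{\theta,1/\theta\}$ with $\ln\rho>|\ln\theta|/(1+\eta)$. Since $K_q$ is nonincreasing in $q$, it suffices to treat $q=\lceil\ln(L/\theta)/\ln\rho\rceil$. Put $U_0=1$ and $U_i=\exp(\rho^{i-q}L/\theta)$ for $1\le i\le q$. Then $e\le U_1\le e^\rho$, $U_{i+1}=U_i^\rho$ for $i\ge1$, and $U_q=\Omega^d$. We use Proposition~\ref{up} with $1+\omega_i\le2\Omega_i$.

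If $\theta>1$, take $\Omega_i^d=U_i$. Then
\[
\sum_i\Omega_i^d\Omega_{i-1}^{-2r}=U_1+\sum_{i=1}^{q-1}U_i^{\rho-\theta}=O(1).
\]
If $\theta<1$, take $\Omega_i^d=\Omega^d/U_{q-i}$. Then
\[
\sum_i\Omega_i^d\Omega_{i-1}^{-2r}=\eps\,\Omega^d\Big(U_1^\theta+\sum_{i=1}^{q-1}U_i^{\rho\theta-1}\Big)=O(\eps\,\Omega^d).
\]
In both cases the number of nodes is $O(K^*)$.

(c) Take $\omega^2=(\Omega^2-1)/L$. By concavity of the logarithm, $|k|^2/\omega^2\le r\ln(1+|k|^2)$ for $[k]\le\Omega$. So Proposition~\ref{barrier} applies with
\[
\ell=\lambda N(\omega)/\eps\sim\lambda\pi^{d/2}\Omega^dL^{-d/2}/\eps .
\]
Here $n'=O(\Omega^d)=o(\ell)$ and $p'\le e^{-L/2}N(\sqrt2\omega)/N(\omega)\to0$. Letting $\eta$ be arbitrarily small gives the upper bound with fixed centers.

For the lower bound, let the centers be selected. Fix $0<\eta<1$, and put $m=\lfloor(1-\eta)\Omega\rfloor$ and $\omega_0=(1-\eta)m/\sqrt L$. Apply Lemma~\ref{test} and \eqref{cos} to the targets $1$ and $\mu_ku_k$, where $k=(m,0,\dots,0)$. Since $s_k\to(1-\eta)^{-2r}-1>0$, we obtain
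\[
K\ge\lambda(1/\eps-1)\pi^{d/2}\omega^d\qquad\text{and}\qquad K\ge c\,\omega^de^{m^2/\omega^2}.
\]
If $\omega\ge\omega_0$, the first inequality gives the claim up to the factor $(1-\eta)^{2d}+o(1)$. For $L\ge d/2$, the right side of the second inequality decreases on $(0,\omega_0]$. So if $\omega<\omega_0$, then $K\ge c\,\omega_0^d\eps^{-1/(1-\eta)^2}$, which has larger order than the claim. Now let $\eta\to0$. $\blacksquare$

\subsection{Ordinary RBF networks on a cube}
We now drop periodicity. The inputs are uniform on $Q$, and selected centers may lie anywhere in $\R^d$. We compare the Gaussian $\exp(-|x|^2/h^2)$ with the inverse multiquadric
\[
\psi_{\alpha,h}(x)=(h^2+|x|^2)^{-\alpha/2},\qquad0<\alpha<d,\quad0<h\le1 .
\]

\begin{theorem}\label{cube}
(a) For the Sobolev class on $Q$ and fixed $q$, the least size of Gaussian networks with $q$ widths has the order \eqref{rate}. The centers and widths may depend on the target.

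(b) Let $\theta\ne1$, and let $\alpha>0$ lie strictly between $d/2$ and $d-r$. Then level $\eps$ is reached for this class by $O(\eps^{-\max\{1,1/\theta\}})$ selected translates of $\psi_{\alpha,h}$, with one width $h\asymp\eps^{1/(2r)}$.

(c) Let $f\in L^2(Q)$ be arbitrary. Take any network of $K$ Gaussians with centers in $Q$ and individual widths in $[h,1]$. Then some network of at most $CK\ln(2/h)$ translates of $\psi_{d/2,h}$ has no larger average error for $f$.
\end{theorem}

Thus one node with the tail $|x|^{-d/2}$ can replace all Gaussian widths in $[h,1]$, for every target, at a logarithmic cost. For parts (b) and (c) we need the following lemma.

\begin{lemma}\label{mult}
Let $j\in\Z$, and let $g\in L^1(\R^d)$ have Fourier support in $2^{j-1}\le|\xi|\le2^{j+1}$. Then $g=\psi_{\alpha,h}*\nu$ with
\[
\|\nu\|_{L^1}\le C\,2^{j(d-\alpha)}\exp(C2^jh)\,\|g\|_{L^1}.
\]
\end{lemma}

\textbf{Proof:} We have $\psi_{\alpha,h}(x)=c\int_0^\infty t^{\alpha/2-1}e^{-t(h^2+|x|^2)}dt$. Transforming the Gaussians gives, for $\xi\ne0$,
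\[
\hat\psi_{\alpha,h}(\xi)=c|\xi|^{\alpha-d}J(h|\xi|),\qquad J(z)=\int_0^\infty u^{(d-\alpha)/2-1}e^{-u-\pi^2z^2/u}\,du .
\]
Each function $(z\,d/dz)^iJ$ is bounded. Integrating over $1+z\le u\le2+z$ shows that $J(z)\ge ce^{-Cz}$.

Fix a smooth radial $\chi$ with compact support away from zero, equal to one on $1/2\le|\xi|\le2$. Let $M$ have Fourier transform $\chi(2^{-j}\xi)/\hat\psi_{\alpha,h}(\xi)$. The function $\zeta\mapsto\hat M(2^j\zeta)$ has fixed compact support, and its derivatives up to order $d+1$ are at most $C2^{j(d-\alpha)}\exp(C2^jh)$. Hence $\|M\|_{L^1}$ obeys the same bound. Take $\nu=M*g$. $\blacksquare$

\textbf{Proof of Theorem~\ref{cube}:} (a) For the upper bound, rescale $Q$ to $[0,1/2]^d$ and extend $f$ to a periodic function of Sobolev norm at most $C$. The construction for Theorem~\ref{gaussian}(a), at a small constant multiple of $\eps$, gives $g=\sum_{j\le K}v_ja_j$. Here $K$ has order \eqref{rate}, the widths are at most one, $|v|^2\le C\eps$, and $\|f-g\|^2\le\eps/2$ on the cube.

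On the cube, each $a_j$ is a sum of ordinary Gaussians of the same width whose norms add up to at most $C$. Indeed, the boundedly many terms centered within distance one are each dominated by $a_j$, and the others decay exponentially. So Lemma~\ref{maurey} applies with $V^2\le CK|v|^2\le CK\eps$, and $CK$ ordinary nodes suffice.

For the lower bound, let $\chi$ be smooth with support in $[1/4,3/4]$. Let $a$ be $\exp(-(x-y)^2/h^2)$, normalized in $L^2[0,1]$. We claim that for every fixed $A$, all $y\in\R$, $h>0$ and $m\ge0$,
\begin{equation}\label{oned}
\Big|\int a(x)\chi(x)e^{2\pi\mathrm{i}mx}dx\Big|^2\le C\min\{h,1\}\big(e^{-ch^2m^2}+(1+m)^{-A}\big).
\end{equation}
If $y\in[0,1]$ and $h\le1$, the squared norm before normalization is at least $ch$. The integral before normalization is at most $\sqrt\pi h\int|\hat\chi(\xi-m)|e^{-\pi^2h^2\xi^2}d\xi$. Splitting at $|\xi|=m/2$ gives \eqref{oned}.

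In the other cases, each derivative of $a$ on $[1/4,3/4]$ is $O(\min\{h,1\}^{1/2})$, and \eqref{oned} follows by integration by parts. This is clear for $y\in[0,1]$ and $h>1$. For $y<0$, the function $a$ is proportional to $\exp(-x^2/h^2-tx)$ with $t>0$. The squared norm of the latter is at least $c/(1+t+1/h)$. Its $i$th derivative on $[1/4,3/4]$ is at most $C(1+t+h^{-2})^i\exp(-h^{-2}/16-t/4)$, as required. The case $y>1$ is symmetric.

Now fix nonzero bumps $\chi_0,\dots,\chi_q$ with disjoint supports in $[1/4,3/4]$. Put $Z=(C_0\eps)^{-1/(\theta t_q)}$ and $m_i=\lceil Z^{t_i/d}\rceil$. Let $\tilde u_i$ be the normalization of $\cos(2\pi m_ix_1)\prod_l\chi_i(x_l)$. These functions are orthonormal and have $H^r$ norm $O(m_i^r)$. So $f=c\sum_im_i^{-r}\tilde u_i$ lies in $\F$, and $\langle f,\tilde u_i\rangle^2\ge2\eps$ if $C_0$ is large.

Suppose that a network with $K\le\eps^{-1-1/\theta}$ nodes has $\E\le\eps$. A Gaussian is a product over the coordinates. So Lemma~\ref{test} and \eqref{oned} give, for each $i$, a width $h$ in use with
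\[
K\min\{h,1\}^d\big(e^{-ch^2m_i^2}+m_i^{-A}\big)\ge c\,m_i^{-2r}/\eps\ge c .
\]
Since $m_1$ grows as a fixed power of $1/\eps$, we can choose $A$ with $Km_1^{-A}\to0$. Two indices $i<i'$ share a width. The inequality for $i'$ gives $h\le C\sqrt L/m_{i+1}$. The one for $i$ then gives $K\ge cm_i^{-2r}m_{i+1}^d/(\eps L^{d/2})\ge cZ/(\eps L^{d/2})$.

(b) Uniformly in the center $y\in\R^d$,
\begin{equation}\label{norm}
\|\psi_{\alpha,h}(\cdot-y)\|^2\le
\begin{cases}Ch^{d-2\alpha},&\alpha>d/2,\\ C\ln(2/h),&\alpha=d/2,\\ C,&\alpha<d/2.\end{cases}
\end{equation}
Extend $f$ to a function supported in a fixed ball, with $H^r$ norm at most $C$. Let $f=\sum_{j\in\Z}f_j$ be a smooth dyadic Littlewood--Paley decomposition. Differences of $f$ of a fixed order greater than $r$ and step $t\le1$ have $L^2$ norm $O(t^r)$. They have bounded support, so their $L^1$ norm is also $O(t^r)$. Thus $f$ is bounded in the Besov space $B^r_{1,\infty}$, which gives $\|f_j\|_{L^1}\le C\min\{1,2^{-jr}\}$.

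Let $g=\sum_{2^j\le1/h}f_j$. Then $\|f-g\|^2\le Ch^{2r}\le\eps/2$ for $h=c\eps^{1/(2r)}$. By Lemma~\ref{mult}, $g=\psi_{\alpha,h}*\nu$ with
\[
\|\nu\|_{L^1}\le C\sum_{2^j\le1/h}2^{j(d-\alpha)}\min\{1,2^{-jr}\}.
\]
If $d/2<\alpha<d-r$, the sum is $O(h^{\alpha+r-d})$, and \eqref{norm} gives $V^2\le Ch^{2r-d}\le C\eps^{1-1/\theta}$. If $d-r<\alpha<d/2$, then $V^2\le C$. Lemma~\ref{maurey} with $K=\lceil2(1+\lambda)V^2/\eps\rceil$ completes the proof.

(c) Let $G$ be a Gaussian of width $w\in[h,1]$ with center in $Q$, so that $\|G\|\ge cw^{d/2}$. The derivative estimate used in Lemma~\ref{mult}, applied to the centered Gaussian, shows that its dyadic pieces satisfy $\|G_j\|_{L^1}\le Cw^d\exp(-c4^jw^2)$. Hence $G=\psi_{d/2,h}*\nu$ with
\[
\|\nu\|_{L^1}\le Cw^d\sum_{j\in\Z}2^{jd/2}\exp(C2^jw-c4^jw^2)\le Cw^{d/2}\le C\|G\| .
\]
By \eqref{norm}, the function $g=\sum_jv_ja_j$ of the given network therefore has a representation with $V^2\le CK|v|^2\ln(2/h)$. With $K'=\lceil C(1+1/\lambda)K\ln(2/h)\rceil$ nodes, Lemma~\ref{maurey} gives an error of at most $\|f-g\|^2+\lambda|v|^2$. $\blacksquare$

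\section{Comparison with Other Architectures}\label{s5}
Without faults, deep networks can beat the exponent of the Kolmogorov widths by storing many bits in each weight \cite{Yar}. The next result limits what depth, or a large pool of candidate nodes, can gain under faults.

\begin{theorem}\label{other}
Let $\F$ be any ellipsoid as above, and let $8\eps<\mu_1^2$.

(a) If level $\eps$ is reached by selecting $K$ nodes from $M$ fixed candidates of any shapes, then
\[
K\ge\lambda\max\Big\{\frac{n(2\eps)}{2\ln(4M)},\ \frac{\mu_1^2}\eps-1\Big\}.
\]

(b) Consider any fixed architecture, that is, any measurable map from $W$ weights to $L^2$. Let all weights follow \eqref{fault} with Gaussian $b_j$ and $\sigma>0$. Let the nonzero nominal weights have magnitudes in $[1/R,R]$, where $R\ge16$. If level $\eps$ is reached, then
\[
W\ge c\,n(8\eps)/\ln\ln R,
\]
where $c$ depends only on $\sigma$. If the output has the form $\sum_j\tilde w_j\phi_j$, with the $\phi_j$ depending only on the other weights, then also $W\ge\lambda(\mu_1^2/\eps-1)$.
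\end{theorem}

\textbf{Proof:} The bound $\lambda(\mu_1^2/\eps-1)$ is the last claim of Lemma~\ref{test} for $f=\mu_1e_1$. In (b) we apply it conditionally on the faults in the other weights.

(a) Let $m=n(2\eps)$ and $u=m^{-1/2}\sum_{k\le m}\pm e_k$. By Hoeffding's inequality and a union bound, some choice of signs has $\langle a,u\rangle^2\le2\ln(4M)/m$ for every normalized candidate $a$. Apply Lemma~\ref{test} to $f=\sqrt{2\eps}\,u\in\F$.

(b) Let $m=n(8\eps)$ and $f=\sqrt{8\eps/m}\sum_{k\le m}\pm e_k\in\F$, with independent uniform signs. Estimate each sign by the sign of the corresponding coefficient of the faulty output. A wrong sign contributes at least $8\eps/m$ to the error, so the average probability of a wrong sign is at most $1/8$. By Fano's inequality, the mutual information between the signs and the faulty weights is at least $0.3m$ nats.

Open faults can only reduce this information, so we may ignore them. Let $\mathcal Q$ be the uniform mixture of the point mass at zero and the laws $\mathcal N(0,4^l)$ with integer $|l|\le\log_2R+1$. If $2^{l-1}\le|w|\le2^l$, the Kullback--Leibler divergence of $\mathcal N(w,\sigma^2w^2)$ from $\mathcal N(0,4^l)$ is at most $\ln(2/\sigma)+\sigma^2/2$. So the law of each noisy weight has divergence at most $C+\ln(2\log_2R+4)$ from $\mathcal Q$. Comparing with the product law $\mathcal Q^W$ bounds the information by $CW\ln\ln R$. $\blacksquare$

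Suppose that $M$ and $R$ are polynomial in $1/\eps$, that the output layer is linear, and that $\theta\ne1$. On the Sobolev classes, selection then gains at most a factor $O(L)$ over $K^*$, and depth gains at most $O(\ln L)$. For $\theta=1$ these bounds lose one more factor $L$.

TABLE~\ref{tab} collects the orders. As an example, take $d=8$, $r=2$ and $P=\sigma^2=0.01$, one of the fault levels in \cite{src}. On the torus and for small $\eps$, arbitrary nodes need exactly the fault-free number $n\asymp\eps^{-2}$. The radial function $\phi^*$ needs at most $1.31n$ nodes. Gaussians of a common width need order $\eps^{-3}L^{-4}$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Nodes & $\theta<1$ & $\theta>1$\\ \hline
Arbitrary and fixed, without faults & $\eps^{-1/\theta}$ & $\eps^{-1/\theta}$\\ \hline
Arbitrary and fixed & $\eps^{-1/\theta}$ & $\eps^{-1}$\\ \hline
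Best single radial function (torus) & $\eps^{-1/\theta}$ & $\eps^{-1}$\\ \hline
Suitable inverse multiquadric, selected centers (cube) & $O(\eps^{-1/\theta})$ & $O(\eps^{-1})$\\ \hline
Gaussians with $q$ widths, selected centers & \multicolumn{2}{c|}{$\eps^{-1-1/(\theta+\cdots+\theta^q)}L^{-d/2}$}\\ \hline
\end{tabular}
\caption{Order of the number of nodes that reaches level $\eps$. All rows but the first are under faults.}
\label{tab}
\end{table}

\section{Conclusion}\label{s6}
We have found the exact number of fixed nodes needed to approximate an ellipsoid of targets under concurrent weight faults. For the Sobolev class on the torus and small errors, fault tolerance needs no redundancy when $(1-P)/(1+\sigma^2)>2r/d$. At every fault level, one radial function comes within a factor of four of the optimum. Gaussian networks with a fixed number of widths lose a power of the accuracy, however their centers are selected. In the worst case over a Sobolev class, the shape of the node and the number of widths thus decide the exponent. We have not determined whether a single radial function with fixed centers can attain zero redundancy when $d\ge2$.

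\end{document}
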